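# A Strongly Convergent CQ-Type Algorithm with Exact Minimax Bounds for the Consistent Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm for the split feasibility problem (SFP) $x\in C$, $Ax\in Q$ in Hilbert spaces. It needs a bound $L\ge\|A\|$ and uses each of $A$, $A^*$, $P_C$, $P_Q$ once per step. If the problem is consistent, the iterates $x_n\in C$ converge strongly to the minimum-norm solution $\tilde x$, and $\operatorname{dist}(Ax_n,Q)\le L\|\tilde x\|/(2n+1)$. If $\tilde x$ has a Lagrange multiplier $\eta$, then also $\|x_n-\tilde x\|\le L\|\eta\|/(2n+1)$. For every $n$, both bounds are best possible in the worst case, constants included, among deterministic methods using $n$ products with each of $A$ and $A^*$. For an inconsistent problem, the iterates converge strongly to the minimum-norm least-squares solution whenever one exists.

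## 1. Introduction

Throughout, $A:\mathscr H_1\to\mathscr H_2$ is a bounded linear operator between real Hilbert spaces, and $C\subset\mathscr H_1$ and $Q\subset\mathscr H_2$ are nonempty, closed, and convex. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point $x$ with

$$x\in C,\qquad Ax\in Q. \tag{1.1}$$

It is called consistent if such a point exists. Byrne's CQ algorithm [2] then converges, but in general only weakly. Wang and Xu [3, Theorem 4.3] proved that the damped iteration

$$x_{n+1}=P_C\big[(1-\alpha_n)\big(x_n-\gamma A^*(I-P_Q)Ax_n\big)\big],\qquad 0<\gamma<2/\|A\|^2, \tag{1.2}$$

converges strongly to the minimum-norm solution $\tilde x$ of a consistent SFP, provided that $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $(\alpha_n)$ varies slowly. Variants with other regularizations and step sizes appear in [4–6]. The theorem gives no rate, and the worst-case rate of (1.2) is at best $n^{-1/2}$ (Remark 5.2).

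Faster methods are known for each of the two natural measures of accuracy. Let $L\ge\|A\|$. For the *residual* $\operatorname{dist}(Ax_n,Q)$, FISTA [7] started at the origin gives the bound $2L\|\tilde x\|/(n+1)$. OptISTA [8] lowers the factor $2$ to $\sqrt2$ when $n$ is fixed in advance. FISTA need not converge strongly on general convex problems [9], but acceleration can be combined with strong convergence through a Tikhonov term [10, 11].

For the *error* $\|x_n-\tilde x\|$, one usually assumes that $\tilde x$ has a Lagrange multiplier $\eta$. The fast dual proximal gradient method [12] then gives $2L\|\eta\|/(n+1)$, and the accelerated primal-dual method of [13] has the same order. For the sum of a convex and a strongly convex function, Chari, Jang, Ryu, and Açıkmeşe [14] obtained the optimal leading constant by a splitting method with variable step sizes.

For linear equations, that is, $C=\mathscr H_1$ and $Q=\{b\}$, the picture is complete. The Chebyshev method of Nemirovsky and Polyak (see [15, Chapter 6]) satisfies

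$$\operatorname{dist}(Ax_n,Q)\le\frac{L\|\tilde x\|}{2n+1},\qquad \|x_n-\tilde x\|\le\frac{L\|\eta\|}{2n+1}, \tag{1.3}$$

and neither bound can be improved [16].

Our purpose is to extend (1.3), with the same constants, to arbitrary $C$ and $Q$. A single sequence satisfies the first bound on every consistent SFP, and the second whenever a multiplier exists. Its strong convergence requires only that a least-squares solution exist.

The algorithm is a Peaceman–Rachford iteration [17] for the dilated sets $(2n+1)C$ and $2nQ$, with $A$ treated explicitly as in [13, 18]. Varying the step size in such a splitting to reduce the error is an idea of [13, 14], and the second bound in (1.3), taken alone, is close to the result of [14]. To our knowledge, the following are new: the first bound for general $C$ and $Q$, the attainment of both bounds by the same iterate, and the accompanying convergence theory without multipliers or consistency.

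Section 2 contains two elementary lemmas. Section 3 sharpens the estimates of [3] for the approximating curve. The algorithm and the main theorem are in Section 4, and optimality is established in Section 5.

## 2. Preliminaries

For a nonempty closed convex set $K$ and $p\in K$, the normal cone is $N_K(p)=\{u:\langle u,c-p\rangle\le0\text{ for all }c\in K\}$. We use the following standard facts (see [19]). The projection $P_K$ is nonexpansive, and

$$p=P_Kz\iff p\in K\ \text{ and }\ z-p\in N_K(p). \tag{2.1}$$

Normal cones are monotone: $\langle u-u',p-p'\rangle\ge0$ for $u\in N_K(p)$ and $u'\in N_K(p')$. Hence

$$\langle (I-P_K)z-(I-P_K)z',z-z'\rangle\ge\|(I-P_K)z-(I-P_K)z'\|^2. \tag{2.2}$$

We write

$$e(x)=(I-P_Q)Ax,\qquad d(x)=\|e(x)\|=\operatorname{dist}(Ax,Q).$$

The function $d$ is convex and weakly lower semicontinuous, and $d^2$ has gradient $2A^*e(x)$.

**Lemma 2.1.** *Let $u\in N_K(p)$, $u'\in N_K(p')$, and $m\ge0$. Then, for every vector $c$,*

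$$\langle u'-u,(m+2)p'-mp-2c\rangle\ge2\langle u',p'-c\rangle-2\langle u,p-c\rangle .$$

*Proof.* The left side minus the right side equals $m\langle u',p'-p\rangle+(m+2)\langle u,p-p'\rangle$, and both terms are nonnegative. □

The quadratic forms in the next lemma are familiar from primal-dual methods [13, 18].

**Lemma 2.2.** *Let $\|A\|\le1$. The formulas*

$$|(w,y)|_\pm^2=\|w\|^2\pm2\langle Aw,y\rangle+\|y\|^2$$

*define two seminorms on $\mathscr H_1\times\mathscr H_2$, and*

$$\max\{\|w\pm A^*y\|,\|y\pm Aw\|\}\le|(w,y)|_\pm\le\|w\|+\|y\|, \tag{2.3}$$

$$|(w,y')|_-^2-|(w,y)|_+^2=\langle y'+y,\;y'-y-2Aw\rangle, \tag{2.4}$$

$$|(w',y)|_+^2-|(w,y)|_-^2=\langle w'+w,\;w'-w+2A^*y\rangle. \tag{2.5}$$

*Proof.* We have

$$|(w,y)|_\pm^2=\|w\pm A^*y\|^2+\|y\|^2-\|A^*y\|^2=\|y\pm Aw\|^2+\|w\|^2-\|Aw\|^2 .$$

So both forms are positive semidefinite and the first inequality in (2.3) holds. The second is the Cauchy–Schwarz inequality. The identities follow by expansion. □

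## 3. Approximating Curves and Multipliers

Let $\mathcal F=C\cap A^{-1}(Q)$, and let $\mathcal S$ be the set of minimizers of $d$ over $C$, whose elements are the least-squares solutions. If $\mathcal F\ne\emptyset$, then $\mathcal S=\mathcal F$. When the closed convex set $\mathcal S$ is nonempty, $\tilde x$ denotes its element of minimum norm.

The approximating curve of [3] is

$$z(\alpha)=\operatorname*{argmin}_{x\in C}\{d(x)^2+\alpha\|x\|^2\},\qquad\alpha>0 .$$

It is defined whether or not $\mathcal S$ is empty. By [3, Proposition 3.1], it is characterized by

$$-\alpha z(\alpha)-A^*e(z(\alpha))\in N_C(z(\alpha)). \tag{3.1}$$

Part (a) below refines the continuity estimate in [3, Proposition 3.2]. Part (b) is the classical convergence of Tikhonov regularization.

**Proposition 3.1.** (a) *Let $\alpha>\alpha'>0$, $z=z(\alpha)$, and $z'=z(\alpha')$. Then*

$$(\alpha+\alpha')\|z-z'\|^2+2\|e(z)-e(z')\|^2\le(\alpha-\alpha')\big(\|z'\|^2-\|z\|^2\big). \tag{3.2}$$

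(b) *If $\mathcal S\neq\emptyset$, then $\|z(\alpha)\|\le\|\tilde x\|$, and $z(\alpha)\to\tilde x$ strongly as $\alpha\to0$.*

*Proof.* By (3.1), the monotonicity of $N_C$, and (2.2),

$$\langle\alpha z-\alpha'z',z-z'\rangle\le-\langle e(z)-e(z'),Az-Az'\rangle\le-\|e(z)-e(z')\|^2 .$$

Twice the left side equals $(\alpha+\alpha')\|z-z'\|^2+(\alpha-\alpha')(\|z\|^2-\|z'\|^2)$. This proves (a).

For (b), we have $d(z(\alpha))\ge d(\tilde x)$ and

$$d(z(\alpha))^2+\alpha\|z(\alpha)\|^2\le d(\tilde x)^2+\alpha\|\tilde x\|^2 .$$

Thus $\|z(\alpha)\|\le\|\tilde x\|$ and $d(z(\alpha))\to d(\tilde x)$. Every weak cluster point as $\alpha\to0$ lies in $\mathcal S$ and has norm at most $\|\tilde x\|$, so it equals $\tilde x$. Weak convergence and the norm bound together give strong convergence. □

**Definition 3.2.** Let $\mathcal F\ne\emptyset$. A vector $\eta\in\mathscr H_2$ is a *(Lagrange) multiplier* if

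$$\tilde x=P_C(-A^*\eta),\qquad\eta\in N_Q(A\tilde x).$$

For an arbitrary $\eta\in\mathscr H_2$, define $\Gamma(\eta)\in[0,\infty]$ by

$$\Gamma(\eta)^2=\sup_{x\in C,\ q\in Q}\big\{\|\tilde x\|^2-\|x\|^2-2\langle\eta,Ax-q\rangle\big\}. \tag{3.3}$$

The supremum is nonnegative, as the choice $(x,q)=(\tilde x,A\tilde x)$ shows. It is twice the duality gap at $\eta$ for the minimization of $\frac12\|x\|^2$ over $\mathcal F$.

A multiplier exists if, for example, $A(C)$ meets the interior of $Q$ (see [19]). For a linear equation, its existence is the source condition $\tilde x\in\operatorname{ran}A^*$, which may fail. The approximating curve always supplies approximate multipliers.

**Proposition 3.3.** *Let $\mathcal F\ne\emptyset$.*

(a) *If $\eta$ is a multiplier, then $\Gamma(\eta)=0$.*

(b) *The vector $\eta_\alpha=e(z(\alpha))/\alpha$ satisfies*

$$\Gamma(\eta_\alpha)^2+2\alpha\|\eta_\alpha\|^2=\|\tilde x\|^2-\|z(\alpha)\|^2. \tag{3.4}$$

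*In particular, $\inf_\eta\Gamma(\eta)=0$.*

*Proof.* In (3.3), the supremum over $x$ is attained at $P_C(-A^*\eta)$. The supremum over $q$ is attained at any $q\in Q$ with $\eta\in N_Q(q)$. In case (a), these points are $\tilde x$ and $A\tilde x$. In case (b), by (3.1) and (2.1), they are $z(\alpha)$ and $P_QAz(\alpha)$, so that $Ax-q=\alpha\eta_\alpha$. Substitution gives both formulas. The last assertion follows from Proposition 3.1(b). □

## 4. An Accelerated CQ Algorithm

We now replace the projections of the CQ algorithm by reflections in growing dilates of $Q$ and $C$.

**Algorithm 4.1.** Fix $L>0$ with $L\ge\|A\|$. Put $x_0=P_C0$, $w_0=2x_0$, and $y_0=0$. For $n\ge1$, compute

$$\begin{aligned}
q_n&=P_Q\Big(\frac{Aw_{n-1}+y_{n-1}}{2n}\Big), & y_n&=y_{n-1}+2(Aw_{n-1}-2nq_n),\\
x_n&=P_C\Big(\frac{w_{n-1}-L^{-2}A^*y_n}{2n+1}\Big),\qquad & w_n&=2(2n+1)x_n-w_{n-1}.
\end{aligned} \tag{4.1}$$

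Like (1.2), each step uses $A$, $A^*$, $P_C$, and $P_Q$ once. To see the relation between the two, put $v=w_{n-1}/(2n)$. If $y_{n-1}$ were replaced by $0$, then $x_n$ would be the result of applying (1.2) to $v$ with $\alpha_n=1/(2n+1)$ and $\gamma=2/L^2$.

Dividing $A$, $Q$, $q_n$, and $y_n$ by $L$ leaves $x_n$ and $w_n$ unchanged. It replaces $d$ by $d/L$, and $\eta$ in Definition 3.2 by $L\eta$. It therefore suffices to analyze the case $L=1$.

In that case, put $w_{-1}=0$ and $y_{-1}=0$, choose any $q_0\in Q$, and define

$$r_n=Aw_{n-1}+y_{n-1}-2nq_n,\qquad u_n=w_{n-1}-A^*y_n-(2n+1)x_n .$$

Thus $r_0=0$ and $u_0=-x_0$. By (2.1) and (4.1), for all $n\ge0$,

$$r_n\in N_Q(q_n),\qquad y_n+y_{n-1}=2r_n,\qquad y_n-y_{n-1}-2Aw_{n-1}=-4nq_n, \tag{4.2}$$

$$u_n\in N_C(x_n),\qquad w_n+w_{n-1}=2(2n+1)x_n,\qquad w_n-w_{n-1}+2A^*y_n=-2u_n. \tag{4.3}$$

We first show that every step is nonexpansive.

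**Lemma 4.2.** *Let $L=1$ and $n\ge1$. Apply the $n$th step of (4.1) to two arbitrary pairs $(w_{n-1},y_{n-1})$, and let $\Delta$ denote the difference of corresponding quantities. Then*

$$\max\big\{|(\Delta w_n,\Delta y_n)|_+,\ (2n+1)\|\Delta x_n\|\big\}\le|(\Delta w_{n-1},\Delta y_{n-1})|_+ .$$

*Proof.* Relations (4.2) and (4.3) hold for both pairs. By (2.4), (2.5), and monotonicity,

$$\begin{aligned}
|(\Delta w_{n-1},\Delta y_n)|_-^2-|(\Delta w_{n-1},\Delta y_{n-1})|_+^2&=-8n\langle\Delta r_n,\Delta q_n\rangle\le0,\\
|(\Delta w_n,\Delta y_n)|_+^2-|(\Delta w_{n-1},\Delta y_n)|_-^2&=-4(2n+1)\langle\Delta x_n,\Delta u_n\rangle\le0 .
\end{aligned}$$

Moreover, since $P_C$ is nonexpansive, (2.3) gives

$$(2n+1)\|\Delta x_n\|\le\|\Delta w_{n-1}-A^*\Delta y_n\|\le|(\Delta w_{n-1},\Delta y_n)|_- .\qquad\square$$

**Theorem 4.3.** *Let $(x_n)_{n\ge0}$ be generated by Algorithm 4.1.*

(a) *For every $x\in C$ and $n\ge0$,*

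$$d(x_n)\le d(x)+\frac{L\|x\|}{2n+1}. \tag{4.4}$$

(b) *If $\mathcal F\ne\emptyset$, then for every $\eta\in\mathscr H_2$ and $n\ge0$,*

$$\|x_n-\tilde x\|\le\Gamma(\eta)+\frac{L\|\eta\|}{2n+1}. \tag{4.5}$$

(c) *If $\mathcal S\ne\emptyset$, in particular if SFP (1.1) is consistent, then $x_n\to\tilde x$ strongly. If $\mathcal S=\emptyset$, then $\|x_n\|\to\infty$.*

*Proof.* We may assume that $L=1$.

(a) We apply Lemma 2.2 to the increments of the iteration. Fix $x\in C$, put $q=P_QAx$ and $e=Ax-q$, and define for $n\ge0$

$$a_n=\tfrac12(w_n-w_{n-1})-x,\qquad b_n=\tfrac12(y_n-y_{n-1}),$$

$$s_n=\langle u_n,x_n-x\rangle\ge0,\qquad t_n=\langle r_n,q_n-q\rangle\ge0 .$$

Subtracting consecutive instances of (4.2) and (4.3), we find for $n\ge1$ that

$$\begin{aligned}
b_n+b_{n-1}&=r_n-r_{n-1},\\
b_n-b_{n-1}-2Aa_{n-1}&=2e-\big(2nq_n-(2n-2)q_{n-1}-2q\big),\\
a_n+a_{n-1}&=(2n+1)x_n-(2n-1)x_{n-1}-2x,\\
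a_n-a_{n-1}+2A^*b_n&=-(u_n-u_{n-1}).
\end{aligned}$$

Insert these in (2.4) and (2.5). Lemma 2.1, with $m=2n-2$ for $Q$ and $m=2n-1$ for $C$, gives

$$\begin{aligned}
|(a_{n-1},b_n)|_-^2-|(a_{n-1},b_{n-1})|_+^2&\le2\langle r_n-r_{n-1},e\rangle-2(t_n-t_{n-1}),\\
|(a_n,b_n)|_+^2-|(a_{n-1},b_n)|_-^2&\le-2(s_n-s_{n-1}).
\end{aligned} \tag{4.6}$$

Initially $b_0=r_0=0$, $t_0=0$, and

$$|(a_0,b_0)|_+^2+2s_0=\|x_0-x\|^2-2\langle x_0,x_0-x\rangle=\|x\|^2-\|x_0\|^2\le\|x\|^2 .$$

Sum (4.6) and discard the nonnegative terms $s_k$ and $t_k$. It follows that $\|x\|^2+2\langle r_n,e\rangle\ge0$, and that its square root $M_n$ satisfies

$$|(a_n,b_n)|_+\le M_n\quad(n\ge0),\qquad|(a_{n-1},b_n)|_-\le M_n\quad(n\ge1). \tag{4.7}$$

By (2.3) and (4.7),

$$\|r_n-r_{n-1}\|\le\|b_n-Aa_{n-1}\|+\|b_{n-1}+Aa_{n-1}\|\le M_n+M_{n-1}.$$

Hence $M_n^2-M_{n-1}^2\le2(M_n+M_{n-1})\|e\|$, and so $M_n\le M_{n-1}+2\|e\|$. Since $M_0=\|x\|$, we get $M_n\le\|x\|+2n\|e\|$.

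Finally, (4.2) and (4.3) show that

$$b_n+Aa_n+e=(2n+1)Ax_n-(2nq_n+q).$$

The point $(2nq_n+q)/(2n+1)$ belongs to $Q$. Therefore

$$(2n+1)d(x_n)\le\|b_n+Aa_n\|+\|e\|\le M_n+\|e\|\le\|x\|+(2n+1)d(x),$$

which is (4.4).

(b) We may assume that $\Gamma(\eta)<\infty$. Write $\Gamma(\eta)^2=G_C+G_Q$, where

$$G_C=\sup_{x\in C}\big\{\|\tilde x\|^2-\|x\|^2-2\langle\eta,A(x-\tilde x)\rangle\big\}\ge0,\qquad G_Q=\sup_{q\in Q}2\langle\eta,q-A\tilde x\rangle\ge0 .$$

Fix $\rho>\Gamma(\eta)$ and put

$$\kappa=\frac{\rho^2+G_C}{2\rho},\qquad\lambda=\frac{\rho^2-G_C}{2\rho},\qquad\tau_k=\|\eta\|+k\rho,\qquad g=\tilde x+A^*\eta .$$

Then $\kappa,\lambda>0$, $\kappa+\lambda=\rho$, and $G_Q\le2\rho\lambda$. We claim that

$$-\langle g,h\rangle\le\kappa\max\{\|h\|,\rho\}\qquad\text{whenever }\tilde x+h\in C. \tag{4.8}$$

Indeed, let $\sigma=\rho/\max\{\|h\|,\rho\}\in(0,1]$. Taking $x=\tilde x+\sigma h$ in the definition of $G_C$ gives

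$$-2\sigma\langle g,h\rangle\le G_C+\sigma^2\|h\|^2\le G_C+\rho^2=2\rho\kappa,$$

which proves the claim.

Now put $\hat w_n=w_n-(2n+2)\tilde x$ and $\hat y_n=y_n-\eta$, and let

$$F_n=|(\hat w_{n-1},\hat y_n)|_-,\qquad F_n'=|(\hat w_n,\hat y_n)|_+ .$$

We prove by induction that

$$F_n\le\tau_{2n+1}-\kappa, \tag{4.9}$$

and obtain (4.5) along the way. For $n=0$, we have $F_0=\|\eta\|\le\tau_1-\kappa$.

Assume (4.9), and write $m=2n+1$ and $h=x_n-\tilde x$. By (4.3),

$$\hat w_n+\hat w_{n-1}=2mh,\qquad\hat w_n-\hat w_{n-1}+2A^*\hat y_n=-2(u_n+g). \tag{4.10}$$

Let $\theta=-\langle u_n+g,h\rangle$. Since $\langle u_n,h\rangle\ge0$, (4.8) yields $\theta\le\kappa\max\{\|h\|,\rho\}$. Subtracting the identities in (4.10) gives $\hat w_{n-1}-A^*\hat y_n=mh+u_n+g$. Pairing this with $h$ and using (2.3), we obtain

$$m\|h\|^2\le F_n\|h\|+\theta .$$

If $\|h\|\ge\rho$, it follows that $m\|h\|\le F_n+\kappa\le\tau_m$. Since also $m\rho\le\tau_m$, in all cases

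$$m\max\{\|h\|,\rho\}\le\tau_m. \tag{4.11}$$

By (2.5) and (4.9)–(4.11),

$$F_n'^2=F_n^2+4m\theta\le(\tau_m-\kappa)^2+4\kappa\tau_m=(\tau_m+\kappa)^2=(\tau_{m+1}-\lambda)^2 .$$

Next, (4.2) gives

$$\hat y_{n+1}+\hat y_n=2(r_{n+1}-\eta),\qquad\hat y_{n+1}-\hat y_n-2A\hat w_n=-2(m+1)(q_{n+1}-A\tilde x).$$

We have $\langle r_{n+1},q_{n+1}-A\tilde x\rangle\ge0$ because $A\tilde x\in Q$. Hence, by (2.4) and $(m+1)\rho\le\tau_{m+1}$,

$$\begin{aligned}
F_{n+1}^2&=F_n'^2-4(m+1)\langle r_{n+1}-\eta,q_{n+1}-A\tilde x\rangle\le F_n'^2+2(m+1)G_Q\\
&\le(\tau_{m+1}-\lambda)^2+4\lambda\tau_{m+1}=(\tau_{m+1}+\lambda)^2=(\tau_{m+2}-\kappa)^2 .
\end{aligned}$$

This completes the induction. Thus (4.11) holds for every $n$, and so $\|x_n-\tilde x\|\le\rho+\|\eta\|/(2n+1)$. Letting $\rho\downarrow\Gamma(\eta)$ proves (4.5).

(c) For consistent problems, the assertion already follows from (b) and Proposition 3.3. In general, we compare $(x_n)$ with the approximating curve. Put

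$$\beta_n=2n(n+1),\qquad z_0=x_0,\qquad z_n=z(1/\beta_n)\ \ (n\ge1),\qquad e_n=e(z_n),\qquad\nu_n=\|z_n\|^2 .$$

Apply the $n$th step of (4.1) to the pair $(2nz_n,\beta_{n-1}e_n)$. Since $e_n\in N_Q(P_QAz_n)$, the projection onto $Q$ returns $P_QAz_n$. The new second component is then $(\beta_{n-1}+4n)e_n=\beta_ne_n$. By (3.1), the projection onto $C$ returns

$$P_C\Big(z_n-\frac{z_n+\beta_nA^*e_n}{2n+1}\Big)=z_n .$$

The resulting pair is therefore $((2n+2)z_n,\beta_ne_n)$. Define

$$D_n=\big|\big(w_n-(2n+2)z_n,\ y_n-\beta_ne_n\big)\big|_+,\qquad\delta_n=2n\|z_n-z_{n-1}\|+\beta_{n-1}\|e_n-e_{n-1}\| .$$

Lemma 4.2, the triangle inequality, and (2.3) give

$$\max\{D_n,(2n+1)\|x_n-z_n\|\}\le D_{n-1}+\delta_n .$$

Since $D_0=0$, we deduce that

$$(2n+1)\|x_n-z_n\|\le\sum_{k=1}^n\delta_k. \tag{4.12}$$

For $k\ge2$, inequality (3.2) with $\alpha=1/\beta_{k-1}$ and $\alpha'=1/\beta_k$ reads

$$\|z_k-z_{k-1}\|^2+2(k^2-1)\|e_k-e_{k-1}\|^2\le\frac{\nu_k-\nu_{k-1}}k .$$

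Using $(a+b)^2\le\frac32(a^2+2b^2)$, we get

$$\delta_k^2=4k^2\big(\|z_k-z_{k-1}\|+(k-1)\|e_k-e_{k-1}\|\big)^2\le6k(\nu_k-\nu_{k-1}).$$

This also holds for $k=1$, because $z_0=P_C0$ implies $\|z_1-z_0\|^2\le\nu_1-\nu_0$. By (4.12) and the Cauchy–Schwarz inequality,

$$\|x_n-z_n\|^2\le\frac{6n}{(2n+1)^2}\sum_{k=1}^nk(\nu_k-\nu_{k-1})\le\frac3{2n}\sum_{k=0}^{n-1}(\nu_n-\nu_k). \tag{4.13}$$

If $\mathcal S\ne\emptyset$, then $z_n\to\tilde x$ by Proposition 3.1(b). So $(\nu_n)$ converges, the right side of (4.13) tends to $0$, and $x_n\to\tilde x$.

Finally, (a) shows that $d(x_n)\to\inf_Cd$ in all cases. Every weak cluster point of $(x_n)$ therefore belongs to $\mathcal S$. If $\mathcal S=\emptyset$, then $(x_n)$ has no bounded subsequence. □

**Corollary 4.4.** *Let SFP (1.1) be consistent.*

(a) *For all $n\ge0$, $d(x_n)\le L\|\tilde x\|/(2n+1)$.*

(b) *If $\eta$ is a multiplier, then $\|x_n-\tilde x\|\le L\|\eta\|/(2n+1)$ for all $n\ge0$.*

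(c) *For $n\ge1$ and $\alpha=L^2/(2n(n+1))$,*

$$\|x_n-\tilde x\|^2\le\tfrac54\big(\|\tilde x\|^2-\|z(\alpha)\|^2\big).$$

(d) *Suppose that, for some $K>0$ and $0<p\le1$, we have $\operatorname{dist}(x,\mathcal F)\le Kd(x)^p$ for all $x\in C$ with $\|x\|\le\|\tilde x\|$. Then $\|x_n-\tilde x\|=O(n^{-p/(2-p)})$.*

*Proof.* Part (a) is (4.4) with $x=\tilde x$. Part (b) follows from (4.5) and Proposition 3.3(a).

For (c), note that $L/(2n+1)\le\frac12\sqrt{2\alpha}$. Thus (4.5) gives

$$\|x_n-\tilde x\|^2\le\big(\Gamma(\eta_\alpha)+\tfrac12\sqrt{2\alpha}\,\|\eta_\alpha\|\big)^2\le\tfrac54\big(\Gamma(\eta_\alpha)^2+2\alpha\|\eta_\alpha\|^2\big),$$

and (3.4) applies.

For (d), let $\Theta=\|\tilde x\|^2-\|z(\alpha)\|^2$. By (3.4), $d(z(\alpha))^2\le\alpha\Theta/2$. Since $\|\tilde x\|\le\|z(\alpha)\|+\operatorname{dist}(z(\alpha),\mathcal F)$,

$$\Theta\le2\|\tilde x\|\operatorname{dist}(z(\alpha),\mathcal F)\le2K\|\tilde x\|(\alpha\Theta/2)^{p/2}.$$

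Hence $\Theta=O(\alpha^{p/(2-p)})$, and (c) gives the result. □

*Remark 4.5.* By Lemma 4.2, changing $(w_0,y_0)$ changes $x_n$ by $O(1/n)$. Thus Theorem 4.3(c), like the theorem of Wang and Xu, holds for an arbitrary initial guess.

## 5. Optimality of the Estimates

By an *$n$-step method* we mean a deterministic procedure that knows $C$, $Q$, and $L$ and returns a point $\hat x\in C$. It has access to $A$ only through at most $n$ products with $A$ and at most $n$ products with $A^*$, at adaptively chosen vectors. All other operations, including projections, are free. The first $n$ steps of Algorithm 4.1 form such a method.

The lower bounds below concern linear equations and go back to Nemirovsky [16]. We include a short proof, using his resisting-oracle argument, so that the constants can be checked in the present model.

**Theorem 5.1.** *Let $n\ge0$ and $L,R>0$.*

(a) *Over consistent problems with $\|A\|\le L$ and $\|\tilde x\|\le R$, the least worst-case value of $d(\hat x)$ achievable by an $n$-step method is $LR/(2n+1)$.*

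(b) *Over consistent problems with $\|A\|\le L$ that have a multiplier of norm at most $R$, the least worst-case value of $\|\hat x-\tilde x\|$ is also $LR/(2n+1)$.*

*The worst case is taken over all Hilbert spaces, and the lower bounds already hold in $\ell^2$. Algorithm 4.1 attains both values for all $n$ and $R$.*

*Proof.* The upper bounds are Corollary 4.4(a) and (b). For the lower bounds, put $m=2n+1$. By scaling, we may assume that $L=1$ and $R=\sqrt m$.

Let $S$ be the cyclic shift of $\mathbb R^m$, let $f$ be the first unit vector, and put

$$B=\tfrac12(I+S),\qquad T=B^*B=BB^*=\tfrac14(2I+S+S^{-1}).$$

Then $\|B\|=1$. Since $m$ is odd, $B^{-1}=\sum_{j=0}^{m-1}(-1)^jS^j$, so that

$$\|B^{-1}f\|=\|(B^*)^{-1}f\|=\sqrt m. \tag{5.1}$$

Let $p$ be a real polynomial of degree at most $n$ with $p(0)=1$. Write $p((2+\zeta+\zeta^{-1})/4)=\sum_{|j|\le n}c_j\zeta^j$. Taking $\zeta=-1$ gives $\sum(-1)^jc_j=1$. The $m$ vectors $S^jf$, $|j|\le n$, are orthonormal, and hence

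$$\|p(T)f\|^2=\sum_{|j|\le n}c_j^2\ge\frac1m. \tag{5.2}$$

Take $b'=f$ in case (a) and $b'=Bf$ in case (b). The increasing families of subspaces

$$X_k=\operatorname{span}\{T^jB^*b':0\le j<k\},\qquad Y_k=\operatorname{span}\{T^jb':0\le j\le k\}$$

satisfy $BX_k\subset Y_k$ and $B^*Y_k=X_{k+1}$. Let $\mathscr H_1=\mathscr H_2=C=\ell^2$ and $Q=\{b\}$, where $\|b\|=\|b'\|$. Given an $n$-step method, we construct linear isometries $U,V:\mathbb R^m\to\ell^2$ with $Vb'=b$ such that, for $A=VBU^*$, the output satisfies $U^*\hat x\in X_n$.

The isometries are defined while the method runs. After $k$ products with $A^*$, the map $U$ has been defined on $X_k$ and $V$ on $Y_k$. Whenever either map is extended, the directions orthogonal to its old domain are sent to directions orthogonal to its old range and to all vectors submitted so far.

If the method now requests $Ax$, this rule forces $U^*x\in X_k$, and $U^*x$ is determined by $U|_{X_k}$. So the answer $VBU^*x$ is already determined. If it requests $A^*y$, then likewise $V^*y\in Y_k$ is determined. We extend $U$ to $X_{k+1}$ and $V$ to $Y_{k+1}$, and return $UB^*V^*y$. At the end, we count $\hat x$ as a submitted vector and extend both maps to $\mathbb R^m$. All answers agree with $A=VBU^*$, and $U^*\hat x\in X_n$.

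We have $\|A\|=1$ and $\tilde x=UB^{-1}b'$. Write $U^*\hat x=\pi(T)B^*b'$ with $\deg\pi<n$, and put $p(t)=1-t\pi(t)$.

In case (a), $\|\tilde x\|=R$ by (5.1), and (5.2) gives

$$d(\hat x)=\|f-BU^*\hat x\|=\|p(T)f\|\ge\frac1{\sqrt m}=\frac R{2n+1}.$$

In case (b), $\tilde x=Uf=-A^*\eta$ with $\eta=-V(B^*)^{-1}f$. This $\eta$ is a multiplier of norm $R$, and

$$\|\hat x-\tilde x\|\ge\|f-U^*\hat x\|=\|p(T)f\|\ge\frac R{2n+1}.\qquad\square$$

*Remark 5.2.* No choice of parameters brings (1.2) close to these values. Given $n\ge1$, let $\sigma=1/(2\sqrt n)$, $A=\operatorname{diag}(1,\sigma)$, $C=\mathbb R^2$, $Q=\{(0,\sigma)\}$, and $x_0=0$. Then $\tilde x=(0,1)$, with multiplier $\eta=(0,-1/\sigma)$. For any $\alpha_k\in(0,1)$, the second coordinate of the iterates of (1.2) stays in $[0,1]$ and grows by at most $\gamma\sigma^2<1/(2n)$ per step. Hence those iterates satisfy

$$d(x_n)\ge\frac{\|\tilde x\|}{4\sqrt n},\qquad\|x_n-\tilde x\|\ge\frac{\|\eta\|}{4\sqrt n}.$$

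*Remark 5.3.* Theorem 5.1 concerns the worst case over the two stated classes. Other methods can be faster on smaller classes, such as well-conditioned linear equations. We do not claim that (4.4) is optimal for inconsistent problems.
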